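\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{p_{\max}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Asymptotically Minimax Testing of Monotone Sieve Effects of Rare
Independent Mismatches in Vaccine Trials with Missing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sieve analysis asks whether vaccine efficacy (VE) depends on the genotype of the
infecting virus. The usual tests reduce the sequence to strain types, single positions
or a distance from the vaccine. We study how much power such a reduction costs and which
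distance should be used. The setting is a stratified competing risks Cox model with right
censoring, in which sequences are missing at random with known probabilities. Within each
of finitely many strains, VE may be any bounded function of the sequence that does not
increase when a mismatch is added, so interactions of every order are allowed. Power is
evaluated when the mismatches within a strain are independent of one another, of time and
of viral load, their frequencies are known and tend to zero, and their mean number $\mu$
diverges more slowly than the sample size. Under a continuity condition on the
frequencies, the limiting minimax power is determined exactly. Without that condition the
detection boundary is determined within a factor of two. The optimal test combines one
weighted Hamming distance with a scan over strains and common mismatch patterns. Its
weights solve a quadratic program whose value gives the required number of cases. When
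all frequencies are $\mu^{-o(1)}$, the optimal weight of a mismatch is the logarithm of
its inverse frequency. When all are $\mu^{-\gamma+o(1)}$ and $1/\gamma$ is not an
integer, the ordinary Hamming distance is optimal, and the required number of cases is
proportional to $\mu/\lceil1/\gamma\rceil^2$.
\end{abstract}

\section{Introduction}

A vaccine built from one viral sequence may protect less well against viruses that differ
from it. In a randomized trial this is investigated by sequencing the viruses that cause
disease and comparing them between arms. Dependence of vaccine efficacy (VE) on genotype
is called a sieve effect (Gilbert, Self and Ashby, 1998). Heng, Sun and Gilbert (2022)
gave estimators and sieve tests for finitely many ordered or unordered strains, in a
stratified Cox model that lets the chance of obtaining a sequence depend on viral load.

Their application shows what a fixed list of strains leaves out. The SARS-CoV-2 Spike
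protein has 1273 positions, and at nearly all of them fewer than 1\% of the sampled viruses
differed from the vaccine. Such positions were too conserved to be analyzed individually.
They entered only through the Hamming distance to the vaccine, grouped into four classes.
Yet rare mismatches can be numerous in total, and immune escape may require a particular
combination of them. This raises three questions. First, how many cases does it take to
detect a sieve effect whose dependence on the sequence is unknown? Second, which distance
should be used? Third, could a procedure that uses the whole sequence, such as a kernel
test or a trained classifier, guarantee more power than one built on a distance?

We answer these questions asymptotically for mismatches that, within each strain, are
rare, have known frequencies, and are independent of one another, of time and of viral
load. Sequencing probabilities are taken as known. Apart from boundedness, the only
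assumption on VE is that adding a mismatch cannot increase it. Consider one strain, with
mismatch frequencies $p_i$ and mean distance $\mu=\sum_ip_i$, where $\mu$ diverges more
slowly than the sample size. Let
\begin{equation}\label{intro}
D=\min\Big\{\sum_ip_iw_i^2:\ w\ge0,\ \ \sum_{i\in S}w_i\ge1\ \text{ whenever }\
\prod_{i\in S}p_i\le 1/\mu\Big\}.
\end{equation}
Let $m$ be the effective number of sequenced cases, and let $\delta$ be the total
variation distance between the genotype distributions of vaccine and placebo cases. If
$D$ depends continuously on the exponent of the cutoff $1/\mu$, the greatest power that a
level $\alpha$ test can guarantee is asymptotically
\[
\Phi\big(\delta\sqrt{m/D}-z_\alpha\big).
\]
It is attained by comparing between arms the distance weighted by the minimizer in
(\ref{intro}), and scanning the combinations of mismatches whose frequency exceeds roughly
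$1/\mu$. The scan uses none of the significance level in the limit. The testing problem
over all monotone functions of the sequence therefore has the same limiting minimax power
as a one-sided test of a normal mean.

Among sieve methods, Sun and Gilbert (2012) and Juraska and Gilbert (2016) handled
prespecified distances subject to missingness, Gilbert, Wu and Jobes (2008) scanned single
positions, and Peng et al.\ (2025) treated binary features measured by deep sequencing.
Magaret et al.\ (2024) analyzed many distances and positions in a COVID-19 trial.
Frequency-weighted counts are also familiar from rare-variant association studies (Madsen
and Browning, 2009). These papers do not address optimality over unrestricted monotone
effects. Maximin contrasts for ordered alternatives go back to Abelson and Tukey (1963),
and Wei, Wainwright and Guntuboyina (2019) obtained Gaussian testing radii for several
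cones up to constants.

The closest mathematical work concerns the Boolean cube with all frequencies equal to
$1/2$, a case that our theorems do not cover. In dimension $d$, testing uniformity against
monotone distributions at a fixed distance takes between order $d/\log^2d$ and order $d$
observations (Rubinfeld and Servedio, 2009; Adamaszek, Czumaj and Sohler, 2010). For weak
learning of monotone functions, Blum, Burch and Langford (1998) used random unions of
patterns as hard examples. O'Donnell and Wimmer (2013) matched the order of their bound,
using a dichotomy between single coordinates and the Hamming weight that descends from
Kahn, Kalai and Linial (1988). We borrow both ideas. For rare coordinates the corresponding
dichotomy is Bourgain's theorem (Friedgut, 1999), sharpened by Keevash et al.\ (2024),
whose fourth-moment argument we adapt; see also Rossignol (2006) for constants in threshold
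inequalities. To our knowledge, the exact minimax power and the optimal weights for
unequal frequencies are new, even without censoring or missing data.

Section~\ref{model} sets out the model and hypotheses, and Section~\ref{tests} constructs
the test. Its power and optimality are stated in Section~\ref{asymptotics}.
Section~\ref{applications} evaluates the optimal distance and the number of cases for
particular frequencies. The Appendix contains the regularity conditions and all proofs.

\section{Stratified cause-specific proportional hazards models for whole sequences}
\label{model}

A trial follows $n$ independent participants in strata $k=1,\dots,K$ over $[0,\tau]$. Let
$Z$ indicate assignment to vaccine and let $T$ be the failure time. The cause of failure
has two parts. The strain $V\in\{1,\dots,J\}$ records the lineage, which may involve any
number of common or linked mismatches. The vector $G\in\{0,1\}^d$ indicates which of $d$
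further positions differ from the vaccine. The hazard of cause $(V,G)=(j,x)$ in stratum
$k$ is
\begin{equation}\label{cox}
\lambda_{kj}(t,x\mid z)=\lambda_{0kj}(t)\,P_{kjt}(x)\,\theta_j(x)^z ,
\end{equation}
where $P_{kjt}$ is a distribution on $\{0,1\}^d$. The genotype-specific efficacy is
$VE_j(x)=1-\theta_j(x)$. This is the model of Heng et al.\ (2022) with $J2^d$ causes and
with baseline covariates entering through the strata.

Each case has an auxiliary mark $A$, such as viral load. Censoring is independent of
$(T,V,G,A)$ given the stratum and arm. Write $W=(k,Z,T,A)$, and let $R$ indicate that
$(V,G)$ is observed. Among cases, genotypes are missing at random:
\[
\Pr(R=1\mid W,V,G)=r(W).
\]

Let $P_j$ be the distribution on $\{0,1\}^d$ with independent coordinates of means
$p_{ji}>0$, the mismatch frequencies of strain $j$. We treat these as known from
surveillance, and write $P_jf$ for the expectation of $f$. Fix population shares
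$\rho_j>0$ with $\sum_j\rho_j=1$, and put
\[
\mu_j=\sum_ip_{ji},\qquad \mu=\sum_j\rho_j\mu_j,\qquad L=\log\mu,\qquad
\pmax=\max_{j,i}p_{ji}.
\]

Fix $\theta_0>0$ and $C_0>1$. The null class $\cN$ consists of the laws satisfying
(\ref{cox}) with $\theta_j(x)\equiv\theta_0$, for which the conditional distribution of
$G$ given $W$ and $V=j$ has a $P_j$-density between $1/C_0$ and $C_0$. A valid test must
therefore tolerate some drift of the genotypes over time and some association between
genotype and viral load. Either can imitate a sieve effect.

Power is evaluated at laws with $P_{kjt}=P_j$ under which $G$ and $A$ are independent given
$(k,Z,T,V)$. Strains may still replace one another over time and differ in viral load. The
alternative class $\cA(\eps)$ consists of all such laws in which every $\theta_j$ is
coordinatewise nondecreasing, $0\le\theta_j\le C_0\theta_0$,
$\sum_j\rho_jP_j\theta_j=\theta_0$, and
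\[
\delta(\theta):=\frac1{2\theta_0}\sum_j\rho_j\,P_j|\theta_j-\theta_0|\ \ge\ \eps .
\]
No order is imposed between strains. The mean absolute deviation of VE over the viral
population is $2\theta_0\delta(\theta)$. Equivalently, $\delta(\theta)$ is the total
variation distance between that population and the viruses that break through the vaccine.

\section{Testing procedures}\label{tests}

\subsection{Inverse probability weighted genotype distributions}

Let $Y_{kz}(t)$ be the number at risk in stratum $k$ and arm $z$, and let $y_{kz}(t)$ be
the limit of $Y_{kz}(t)/n$ under $\cN$. With
$\nu_{kzj}(t)=E\{1/r(W)\mid k,Z=z,T=t,V=j\}$, define
\begin{equation}\label{bm}
b_{kj}(t)=\Big\{\frac{\nu_{k0j}(t)}{y_{k0}(t)}+
\frac{\nu_{k1j}(t)}{\theta_0y_{k1}(t)}\Big\}^{-1},\qquad
m_j=n\sum_k\int_0^\tau b_{kj}(t)\lambda_{0kj}(t)\,dt .
\end{equation}
We call $m_j$ the effective number of cases of strain $j$. In a balanced trial with a rare
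endpoint and complete sequencing, $1/m_j$ is approximately the sum of the reciprocals of the
expected numbers of such cases in the two arms.

Give a sequenced case $l$ of strain $j$, in stratum $k$ and arm $z$, the weight
$\omega_l=b_{kj}(T_l)/\{Y_{kz}(T_l)r(W_l)\}$. Let $\sum_{(z,j)}$ denote summation over the
sequenced cases of strain $j$ in arm $z$. For a function $s$ on $\{0,1\}^d$, set
\[
\hat\Lambda_{zj}(s)=\sum_{(z,j)}\omega_l\,s(G_l),\qquad
\hat Q_{zj}s=\frac{\hat\Lambda_{zj}(s)}{\hat\Lambda_{zj}(1)},\qquad
\hat\theta_j=\frac{\hat\Lambda_{1j}(1)}{\hat\Lambda_{0j}(1)} .
\]

\subsection{The weighted distance and the test}

A \emph{pattern} is a nonempty set $S$ of positions. Its indicator is
$x_S=\prod_{i\in S}x_i$, and its frequency in strain $j$ is $p_{jS}=\prod_{i\in S}p_{ji}$.
Given $a>0$, call $S$ \emph{rare} in strain $j$ if $p_{jS}\le\mu^{-a}$, and \emph{common}
otherwise. Weights $w\in[0,1]^d$ are \emph{feasible} if $\sum_{i\in S}w_i\ge1$ for every
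rare $S$. Define
\begin{equation}\label{qp}
D_{ja}=\min_{w\text{ feasible for strain }j}\ \sum_ip_{ji}w_i^2,\qquad
\sigma_a^2=\sum_j\frac{\rho_j^2D_{ja}}{m_j}.
\end{equation}
The restriction $w_i\le1$ does not affect the minimum. With $(w_{ji})_i$ the minimizer, the
distance for strain $j$ is
\[
H_j(x)=\sum_i(w_{ji}+L^{-2})\,x_i .
\]
The increment $L^{-2}$ keeps the weights positive and has a negligible effect on the
variance. Let
\[
\hat\Delta=\sum_j\rho_j(\hat Q_{1j}H_j-\hat Q_{0j}H_j),\qquad
\hat\sigma^2=\sum_{z,j}\frac{\rho_j^2}{\hat\Lambda_{zj}(1)^2}
\sum_{(z,j)}\omega_l^2\{H_j(G_l)-\hat Q_{zj}H_j\}^2 .
\]
We use three statistics, which compare strains, distances and common patterns:
\begin{align*}
U_0&=\max_{j,j'}\ \min(m_j,m_{j'})^{1/2}\,|\hat\theta_j-\hat\theta_{j'}|,\qquad
U_1=\hat\Delta/\hat\sigma,\\
U_2&=\max_j\ \max_{S\text{ common in }j}\ (m_j/p_{jS})^{1/2}
(\hat Q_{1j}x_S-\hat Q_{0j}x_S).
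\end{align*}
An empty maximum, or a statistic with a vanishing denominator, is set to zero. For
$0<\alpha<1$ and $z_\alpha=\Phi^{-1}(1-\alpha)$, the test $\phi_a$ rejects when
\[
U_1>z_\alpha\qquad\text{or}\qquad\max(U_0,U_2)>L .
\]

\section{Asymptotic properties of the tests}\label{asymptotics}

Limits are taken as $n\to\infty$ under Condition A of the Appendix. The dimension and the
mismatch frequencies vary with $n$, subject to $\pmax\to0$, $\mu\to\infty$, $\mu/n\to0$ and
all $\mu_j$ having the same order. There is no upper bound on $d$ and no lower bound on
individual frequencies. The other features of the trial are fixed, and $r$ is known and
bounded away from zero.

\subsection{Size and power}

\begin{theorem}\label{upper}
Under Condition A, the following hold for each fixed $0<a<1$.
\begin{itemize}
\item[(a)] $\sup_{\cN}|E\phi_a-\alpha|\to0$. This remains true if the $b_{kj}$ are
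replaced by any fixed functions bounded away from zero and infinity.
\item[(b)] For every $\zeta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\cA(\zeta\sigma_a)}E\phi_a\ \ge\ \Phi(\zeta-z_\alpha).
\]
\item[(c)] Let $\hat\delta=\hat\Delta+z_\alpha\hat\sigma$ if $\max(U_0,U_2)\le L$, and
$\hat\delta=1$ otherwise. For every $c>1$,
\[
\liminf_{n\to\infty}\ \inf_{\cA(0)}\Pr\{\delta(\theta)\le c\,\hat\delta\}\ \ge\ 1-\alpha .
\]
\end{itemize}
\end{theorem}

By (a), the design quantities in (\ref{bm}), including $\theta_0$, matter for efficiency
but not for validity. Part (c) interprets a negative analysis. When no strain or common
pattern stands out, the shift in one distance bounds the heterogeneity of VE over the whole
viral population, including genotypes not seen in the trial.

\subsection{Minimax optimality}

The next theorem applies to all tests, whatever use they make of the sequences.

\begin{theorem}\label{lower}
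Assume Condition A and fix $a>1$ and $\zeta>0$. Every sequence of tests $\phi$ with
$\limsup_n\sup_{\cN}E\phi\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\cA(\zeta\sigma_a)}E\phi\ \le\ \Phi(\zeta-z_\alpha).
\]
\end{theorem}

Let $\Pi_n(\eps)$ be the supremum of $\inf_{\cA(\eps)}E\phi$ over tests of size at most
$\alpha$ on $\cN$. Call the frequencies \emph{regular} if
\[
\lim_{a\to1}\ \limsup_{n\to\infty}|\sigma_a/\sigma_1-1|=0 .
\]
Section~\ref{applications} gives examples. Also let $\tilde\sigma$ be defined as in
(\ref{qp}), with $D_{ja}$ replaced by $\sum_ip_{ji}\min\{1,\log(1/p_{ji})/L\}^2$.

\begin{corollary}\label{exact}
Assume Condition A and let $\zeta>0$. If the frequencies are regular, then
\[
\Pi_n(\zeta\sigma_1)\to\Phi(\zeta-z_\alpha),
\]
and $\phi_{a_n}$ attains this limit, with asymptotic size $\alpha$, when $a_n\uparrow1$
sufficiently slowly. With or without regularity,
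\[
\limsup_n\Pi_n(\zeta\tilde\sigma/2)\ \le\ \Phi(\zeta-z_\alpha)\ \le\
\liminf_n\Pi_n(\zeta\tilde\sigma).
\]
\end{corollary}

The two theorems meet because of duality in (\ref{qp}). A monotone effect of size $\delta$
that enriches no strain or common pattern shifts the mean distance by at least
$\{1-o(1)\}\delta$. In the other direction, the Lagrange multipliers of (\ref{qp}) define a
distribution on rare patterns. Many patterns are drawn according to a smoothed version of
it, and VE is reduced against each virus that carries at least one. The resulting data are
asymptotically indistinguishable from those of a single trend in the weighted distance.

\section{Applications to the choice of distance and the number of cases}
\label{applications}

For one strain with regular frequencies, Corollary~\ref{exact} gives the design formula
\[
m\ \approx\ \{z_\alpha+\Phi^{-1}(\text{power})\}^2\,D/\delta^2 ,
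\]
with $D$ as in (\ref{intro}). Censoring and missingness enter only through $m$, and the
genetic diversity only through $D$. The next theorem evaluates $D$.

\begin{theorem}\label{closed}
Assume Condition A and fix $a>0$ and a strain $j$.
\begin{itemize}
\item[(a)] The weights $u_i=\min\{1,\log(1/p_{ji})/(aL)\}$ are feasible, and
\[
\frac{1-o(1)}{(1+\max_iu_i)^2}\sum_ip_{ji}u_i^2\ \le\ D_{ja}\ \le\ \sum_ip_{ji}u_i^2 .
\]
\item[(b)] If $\max_i\log(1/p_{ji})=o(L)$, then
$D_{ja}\sim(aL)^{-2}\sum_ip_{ji}\log^2(1/p_{ji})$.
\item[(c)] If $\log(1/p_{ji})/L\to\gamma\in(0,\infty)$ uniformly in $i$, and $a/\gamma$ is
not an integer, then $D_{ja}\sim\mu_j/\lceil a/\gamma\rceil^2$. Equal weights attain this
value.
\end{itemize}
\end{theorem}

The proof of Theorem~\ref{upper} applies to any feasible weights, with $D_{ja}$ replaced by
their objective value. The increment $L^{-2}$ can be omitted when all weights are at least
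$1/L$. If every strain satisfies (b), the frequencies are therefore regular and an optimal
distance is
\[
\sum_ix_i\log(1/p_{ji}).
\]
If every strain satisfies (c) with the same $\gamma$, and $1/\gamma$ is not an integer, the
frequencies are regular and the ordinary Hamming distance is optimal. The required number
of cases then changes in steps, since $\lceil1/\gamma\rceil$ is the least number of
mismatches that makes a pattern rare.

The gain from weighting can be unbounded. Take one strain in which positions with frequency
below $\mu^{-2}$ have total frequency one, while the others satisfy (b). Part (a) gives
$D=o(\mu)$. Suppose that VE drops whenever a position of the first kind is mismatched. No
common pattern is enriched, and the mean Hamming distance shifts by only $O(\delta)$. The
unweighted test thus needs order $\mu/\delta^2$ cases.

When viruses carry only a few mismatches, as early in an epidemic, the answer is simpler.

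\begin{theorem}\label{bounded}
Let $J=1$. Assume (A.1)--(A.3), and suppose that $\mu$ stays bounded away from zero and
infinity. Then $\Pi_n(\zeta\sqrt{\mu/m_1})\to\Phi(\zeta-z_\alpha)$ for every $\zeta>0$.
This limit is attained, with asymptotic size $\alpha$, by the test $U_1>z_\alpha$ based on
the ordinary Hamming distance.
\end{theorem}

Some restriction on linkage within strains is unavoidable. If all viruses had the same
number of mismatches, no two distinct genotypes would be comparable and monotonicity would
impose nothing. We have not determined the minimax power under intermediate linkage, or with
estimated frequencies and sequencing probabilities. Several error terms in the proofs vanish
slowly, and we make no claim about finite-sample accuracy.

\section*{Appendix}

\noindent{\bf Condition A}
\begin{itemize}
\item[(A.1)] The quantities $J,K,\tau,\rho_j,\theta_0,C_0$, the functions $\lambda_{0kj}$
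and $r$, the censoring distributions, and the distribution of $A$ given $(k,Z,T,V)$ are the
same for all $n$ and all laws in $\cN$ and $\cA(\eps)$. The fraction of participants in each
stratum and arm has a positive limit.
\item[(A.2)] For each $j$, $0<\sum_k\int_0^\tau\lambda_{0kj}(t)\,dt<\infty$. In each stratum
and arm, the censoring time is at least $\tau$ with positive probability. The function $r$
is known and bounded away from zero.
\item[(A.3)] The frequencies $p_{ji}$ are known and $\pmax\to0$.
\item[(A.4)] $\mu\to\infty$, $\mu/n\to0$, and $\min_j\mu_j/\mu$ is bounded away from zero.
\end{itemize}

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. By
(A.2), each $b_{kj}$ is bounded away from zero and infinity, and $m_j/n$ is a positive
constant. In arguments about one strain we drop the subscripts $j$ and $a$, and $\Var$ and
$\Cov$ refer to $P=P_j$. We often use the inequality of Harris (1960): nondecreasing
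functions of independent coordinates have nonnegative covariance. Put
\[
h=\lceil aL/\log(1/\pmax)\rceil=o(L).
\]
Every pattern of size $h$ is rare. Hence common patterns and minimal rare patterns have at
most $h$ elements.

\subsection*{Proof of Theorem \ref{closed}}

A pattern $S$ is rare if and only if $\sum_{i\in S}u_i\ge1$. This gives feasibility and the
upper bound in (a). For the lower bound, draw positions independently with probabilities
proportional to $p_iu_i$, and stop when their $u$-values add to at least one. Since
$u_i\ge1/h$, there are at most $h$ draws, and a position is repeated with probability at
most $Ch^3/\mu=o(1)$. Without a repetition the draws form a rare pattern, so their optimal
weights $w_i$ add to at least one. Their $u$-values always add to at most $1+\max_iu_i$.
Wald's identity for the two sums and the Cauchy--Schwarz inequality give
\[
1-o(1)\le(1+\max_iu_i)\frac{\sum_ip_iu_iw_i}{\sum_ip_iu_i^2}
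\le(1+\max_iu_i)\Big(\frac{D}{\sum_ip_iu_i^2}\Big)^{1/2}.
\]
This proves (a), and (b) is the case $\max_iu_i\to0$.

In (c), the rare patterns are eventually those of size at least
$h_0=\lceil a/\gamma\rceil$, so the weights $1/h_0$ are feasible. Drawing $h_0$ positions
with probabilities $p_i/\mu_j$ gives, in the same way,
$1-o(1)\le h_0\sum_ip_iw_i/\mu_j\le h_0(D/\mu_j)^{1/2}$. \qed

\medskip
Part (a) and the independence of the coordinates imply
\begin{equation}\label{orders}
c\mu/L^2\le D\le C\mu,\qquad \Var H\sim D,\qquad P(H-PH)^4\le CD^2 .
\end{equation}
In particular, $\sigma_a\to0$ and $n\sigma_a^2\ge c\mu/L^2$.

\subsection*{An inequality for monotone functions}

For nondecreasing $g$, let
\[
\cB(g)=\max_{S\text{ common}}\{P(g\mid x_S=1)-Pg\},
\]
with $\cB(g)=0$ if no pattern is common. The fourth-moment step in the next proof is that of
Keevash et al.\ (2024). We include it because we need unequal frequencies and need to know
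which patterns occur in the bound.

\begin{lemma}\label{poincare}
If $\pmax\le1/2$, $w$ is feasible, and $g:\{0,1\}^d\to[0,1]$ is nondecreasing, then
\[
\Var\, g\le\sum_i\{w_i+14^h\cB(g)^{1/3}\}\,\Cov(g,x_i).
\]
\end{lemma}

\begin{proof}
Let $v_i=p_i(1-p_i)$ and $\chi_i=(x_i-p_i)/\sqrt{v_i}$. A set used as a subscript on $v$,
$\chi$ or $\xi$ denotes a product. Expand $g=\sum_Sg_S\chi_S$ in the orthonormal basis
$(\chi_S)$. Let $\partial_ig\in[0,1]$ be the change in $g$ when $x_i$ goes from 0 to 1, and
let $\partial_S=\prod_{i\in S}\partial_i$. Then
\[
\Cov(g,x_i)=v_iP\partial_ig\ge v_iP(\partial_ig)^2=\sum_{S\ni i}g_S^2 .
\]
By feasibility, $\sum_{S\text{ rare}}g_S^2\le\sum_iw_i\Cov(g,x_i)$. It remains to bound the
sum over common patterns.

Let $\xi_i$ be independent random signs. Since $|P\chi_i^3|\le v_i^{-1/2}$ and
$P\chi_i^4\le1/v_i$, all real $s,t$ satisfy
\[
P(s+t\chi_i)^4\le s^4+8s^2t^2+3t^4/v_i\le E(s+2t\xi_i)^4+(2t)^4/v_i .
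\]
Apply this to one coordinate after another in $F=\sum_{|S|\le h}c_S\chi_S$. Then use the
inequality $E(\sum_Sc_S\xi_S)^4\le(\sum_S3^{|S|}c_S^2)^2$ of Bonami (1970). The result is
\begin{align}
PF^4&\le\sum_{I}\frac1{v_I}E\Big(\sum_{S\supseteq I}2^{|S|}c_S\xi_{S\setminus I}\Big)^4
\le144^h\sum_I\frac1{v_I}\Big(\sum_{S\supseteq I}c_S^2\Big)^2\nonumber\\
&\le288^h\,PF^2\,\max_I\frac1{v_I}\sum_{S\supseteq I}c_S^2 .\label{fourth}
\end{align}

Take
\[
F=F_i=v_i^{-1/2}\sum_{S\ni i,\ S\text{ common}}g_S\chi_{S\setminus\{i\}},
\]
which is an orthogonal projection of $\partial_ig$. Nonempty subsets of common patterns are
common, and $P(\partial_Sg)^2=v_S^{-1}\sum_{S'\supseteq S}g_{S'}^2$. The maximum in
(\ref{fourth}) is therefore at most $\max_{S\text{ common}}P(\partial_Sg)^2$.

For a common $S$, let $g^1$ and $g^0$ be $g$ with all coordinates in $S$ set to 1 and to 0.
Monotonicity gives $|\partial_Sg|\le2^h(g^1-g^0)$. It also gives
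$\cB(g)\ge P(g^1-g)\ge2^{-h}P(g^1-g^0)$, on restricting to the event that all coordinates
in $S$ vanish. Thus $P(\partial_Sg)^2\le8^h\cB(g)$, and $PF_i^4\le2304^h\cB(g)PF_i^2$. By
H\"older's inequality,
\[
PF_i^2=P(F_i\,\partial_ig)\le(PF_i^4)^{1/4}(P\partial_ig)^{3/4},
\]
so $PF_i^2\le14^h\cB(g)^{1/3}P\partial_ig$. The lemma follows because
$\sum_{S\text{ common}}g_S^2\le\sum_iv_iPF_i^2$.
\end{proof}

\begin{lemma}\label{shift}
Fix $a,\kappa\in(0,1)$. For all large $n$, every nondecreasing $f\ge0$ and every $\delta>0$
with $\cB(f)\le\delta\mu^{-\kappa}$ satisfy
\[
\Cov(f,H)\ge\tfrac12e^{-1/L}P|f-Pf|-2\delta/L .
\]
\end{lemma}

\begin{proof}
Since $14^h=\mu^{o(1)}$, Lemma~\ref{poincare} shows that, for large $n$ and nondecreasing
$g$ with values in $[0,1]$,
\begin{equation}\label{simple}
\cB(g)\le L^3\mu^{-\kappa}\quad\Longrightarrow\quad\Var\, g\le\Cov(g,H).
\end{equation}
Write $f=\int_0^\infty f_y\,dy$ with $f_y=1\{f>y\}$, and let $\pi_y=Pf_y$. If
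$|\mathrm{logit}\,\pi_y|>2L$, then $\cB(f_y)\le\min(\mu^a\pi_y,1-\pi_y)\le1/\mu$. At such
levels (\ref{simple}) gives $\Cov(f_y,H)\ge\pi_y(1-\pi_y)$.

Divide the other levels into at most $4L^2+1$ intervals, on each of which
$\mathrm{logit}\,\pi_y$ varies by at most $1/L$. The intervals shorter than $\delta/L^3$
contribute at most $2\delta/L$ to $\int\pi_y(1-\pi_y)\,dy$, and a nonnegative amount to
$\Cov(f,H)$. For any other interval $I$, let $g=|I|^{-1}\int_If_y\,dy$. As $f-|I|g$ is
nondecreasing, $\cB(g)\le\cB(f)/|I|\le L^3\mu^{-\kappa}$. For $y,y'\in I$,
\[
\Cov(f_y,f_{y'})=\min(\pi_y,\pi_{y'})\{1-\max(\pi_y,\pi_{y'})\}
\ge e^{-1/L}\pi_y(1-\pi_y).
\]
Hence (\ref{simple}) yields
\[
\int_I\Cov(f_y,H)\,dy\ge|I|\Var\, g\ge e^{-1/L}\int_I\pi_y(1-\pi_y)\,dy .
\]
Add these bounds and use $P|f-Pf|\le\int P|f_y-\pi_y|\,dy=2\int\pi_y(1-\pi_y)\,dy$.
\end{proof}

If all weights are at least $1/L$, omitting the increment $L^{-2}$ divides $\Cov(f,H)$ by at
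most $1+1/L$, because each $\Cov(f,x_i)$ is nonnegative. This justifies the remark after
Theorem~\ref{closed}.

\subsection*{Proof of Theorem \ref{upper}}

Write $\sigma=\sigma_a$ and $\bar\theta_j=P_j\theta_j$. Define
\[
\Lambda_{zj}(s)=\sum_k\int_0^\tau b_{kj}(t)\lambda_{0kj}(t)P_{kjt}(\theta_j^zs)\,dt,\qquad
Q_{zj}s=\frac{\Lambda_{zj}(s)}{\Lambda_{zj}(1)},
\]
and $\Delta=\sum_j\rho_j(Q_{1j}H_j-Q_{0j}H_j)$. Under $\cN$ we have $Q_{1j}=Q_{0j}$. Under
$\cA(0)$ we have $Q_{0j}=P_j$, and $Q_{1j}$ has $P_j$-density $f_j=\theta_j/\bar\theta_j$
when $\bar\theta_j>0$.

\begin{lemma}\label{mart}
Fix $0<a<1$ and take any sequence of laws in $\cN$ or in $\cA(0)$. Then
$\hat\theta_j=\bar\theta_j+O_p(n^{-1/2})$. If $\bar\theta_j\to\theta_0$ for all $j$, then
also:
\begin{itemize}
\item[(i)] $\max_{S\text{ common}}(n/p_{jS})^{1/2}|\hat Q_{zj}x_S-Q_{zj}x_S|=o_p(L)$;
\item[(ii)] $(\hat\Delta-\Delta)/\hat\sigma$ converges in distribution to $N(0,1)$, and
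$\hat\sigma=O_p(\sigma)$. For laws in $\cA(0)$ with $\delta(\theta)\to0$,
$\hat\sigma/\sigma\to1$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
For a small $c>0$, all risk sets exceed $cn$ throughout $[0,\tau]$ with probability tending
to one. Stop all processes when this first fails. By (\ref{cox}), independent censoring and
missingness at random, $M_{zj}(s)=\hat\Lambda_{zj}(s)-\Lambda_{zj}(s)$ agrees on that event
with the terminal value of a stopped counting process martingale. Its jumps are at most
$C|s(G_l)|/n$ in absolute value. Its predictable variation is
\begin{equation}\label{pv}
\sum_k\int\frac{b_{kj}^2\lambda_{0kj}\bar\theta_j^{\,z}}{Y_{kz}}\,
E\Big\{\frac{s(G)^2}{r(W)}\,\Big|\,k,Z=z,T=t,V=j\Big\}dt\ \le\ \frac{C\,P_js^2}{n}.
\end{equation}
The martingales for different $(z,j)$ are orthogonal. The choice $s=1$ proves the first
claim, since $\Lambda_{zj}(1)=\bar\theta_j^{\,z}m_j/n$. For the rest, use
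\[
\hat Q_{zj}s-Q_{zj}s=M_{zj}(s-Q_{zj}s)/\hat\Lambda_{zj}(1).
\]

(i) A martingale started at zero, with jumps bounded by $B$ and predictable variation at
most $v$, exceeds $y$ in absolute value with probability at most
$2\exp[-y^2/\{2(v+By)\}]$ (van de Geer, 1995, Lemma 2.1). For $s=x_S-Q_{zj}x_S$ we may take
$v=Cp_{jS}/n$ and $B=C/n$. Moreover $np_{jS}\ge\mu^{1-a}\ge L^2$. For fixed $\eps\in(0,1)$,
the probability of exceeding $\eps L(p_{jS}/n)^{1/2}$ is thus at most
$2\exp(-c\eps^2L^2)$. The number of common patterns is at most
\[
\mu^a\sum_{|S|\le h}p_{jS}\le\mu^a(1+\mu_j)^h=\exp\{o(L^2)\},
\]
and a union bound proves (i).

(ii) Up to $o_p(\sigma)$, $\hat\Delta-\Delta$ equals the martingale
\[
\sum_{z,j}(2z-1)\rho_j\,M_{zj}(H_j-Q_{zj}H_j)/\Lambda_{zj}(1).
\]
Because $Y_{kz}/n\to y_{kz}$ uniformly in probability, its predictable variation is
$\{1+o_p(1)\}s_n^2$ for a deterministic $s_n$. The conditional densities of $G$ are bounded
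above in both arms and below in the placebo arm, so (\ref{orders}) gives
$c\sigma\le s_n\le C\sigma$. It also shows that the expected sum of the fourth powers of the
jumps is $O(\sigma^4/n)$. This implies the Lindeberg condition, and it implies that the sum
of squared jumps is $\{1+o_p(1)\}s_n^2$. Rebolledo's central limit theorem (Andersen et al.,
1993, Theorem II.5.1) gives asymptotic normality. Replacing $\Lambda_{zj}(1)$ and
$Q_{zj}H_j$ by their estimates changes the sum of squared jumps by $o_p(\sigma^2)$. Hence
$\hat\sigma/s_n\to1$ in probability.

Finally, if the laws lie in $\cA(0)$ and $\delta(\theta)\to0$, the bounded densities $f_j$
tend to 1 in $L^2(P_j)$. By (\ref{orders}), the conditional expectation in (\ref{pv}) for
$s=H_j-Q_{zj}H_j$ is then $\{1+o(1)\}D_{ja}\nu_{kzj}(t)$. By (\ref{bm}),
\[
s_n^2\sim\sum_j\frac{\rho_j^2D_{ja}\,n}{m_j^2}\sum_k\int_0^\tau b_{kj}^2\lambda_{0kj}
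\sum_z\frac{\nu_{kzj}}{\theta_0^zy_{kz}}\,dt=\sigma^2 .\qedhere
\]
\end{proof}

Under $\cN$, Lemma~\ref{mart} gives $U_0=O_p(1)$, $U_2=o_p(L)$, and a standard normal limit
for $U_1$. The particular form of $b_{kj}$ was used only in the last display, so part (a)
follows.

For (b) and (c), take any sequence in $\cA(0)$, and write $\delta=\delta(\theta)$ and
$\delta^*=\max(\delta,\sigma)$. Then $\delta^*\le1$ and $\sqrt n\,\delta^*\ge c\sqrt\mu/L$.
Put $\kappa=(1-a)/4$. After passing to a subsequence, one of three cases holds for all $n$.

\emph{Case 1: $\max_j|\bar\theta_j-\theta_0|\ge\delta^*/L$.} Since $\theta_0$ is an average
of the $\bar\theta_j$, two of them differ by at least $\delta^*/L$. Hence
$\Pr(U_0>L)\to1$.

\emph{Case 2: Case 1 fails, and $\cB(f_j)>\delta^*\mu^{-\kappa}$ for some $j$.} Now all
$\bar\theta_j\to\theta_0$. Some common pattern has
\[
(m_j/p_{jS})^{1/2}(Q_{1j}x_S-Q_{0j}x_S)=(m_jp_{jS})^{1/2}\cB(f_j)\ge c\mu^\kappa/L .
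\]
Lemma~\ref{mart}(i) gives $\Pr(U_2>L)\to1$.

\emph{Case 3: neither holds.} Here $\frac12\sum_j\rho_jP_j|f_j-1|=\delta+O(\delta^*/L)$.
Lemma~\ref{shift}, applied in each strain with $\delta^*$, gives
\[
\Delta=\sum_j\rho_j\Cov_{P_j}(f_j,H_j)\ge\delta-O(\delta^*/L).
\]

In Cases 1 and 2, the test rejects and $\hat\delta=1$ with probability tending to one. In
Case 3, pass to a further subsequence on which $\delta/\sigma$ is bounded or diverges. If it
is bounded, then $\Delta\ge\delta-o(\sigma)$ and $\hat\sigma/\sigma\to1$ in probability.
Lemma~\ref{mart}(ii) gives $\Pr(\hat\Delta+z_\alpha\hat\sigma\ge\delta)\ge1-\alpha-o(1)$,
and also $\Pr(U_1>z_\alpha)\ge\Phi(\zeta-z_\alpha)-o(1)$ when $\delta\ge\zeta\sigma$. If it
diverges, then $\hat\Delta\ge\{1-o_p(1)\}\delta$ and $\hat\sigma=o_p(\delta)$, so the power
and the coverage in (c) both tend to one. \qed

\subsection*{Least favorable alternatives}

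The first lemma turns the dual solution of (\ref{qp}) into a mixture of rare patterns whose
density is almost linear in the weighted distance.

\begin{lemma}\label{dual}
For fixed $a>0$ there is a subprobability distribution $q$ on rare patterns such that
$\Gamma(x)=\sum_Sq(S)x_S/p_S$ satisfies
\begin{equation}\label{gamma}
P\Gamma\to1,\qquad D\,\Var\,\Gamma\to1,\qquad
D(\Gamma-P\Gamma)^2\ \text{is uniformly integrable}.
\end{equation}
\end{lemma}

\begin{proof}
Minimize $\sum_ip_iw_i^2$ over $\mathbb R^d$, subject only to the constraints for minimal
rare patterns. The Kuhn--Tucker conditions give multipliers $\ell_S\ge0$, supported on
tight constraints, with $p_iw_i=\sum_{S\ni i}\ell_S$. Thus $w\ge0$. Each positive $w_i$
belongs to a tight constraint, so $w\le1$. Hence $w$ is the minimizer in (\ref{qp}), and
$D=\sum_S\ell_S\sum_{i\in S}w_i=\sum_S\ell_S$. Draw a pattern $S_0$ with probabilities
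$\ell_S/D$. Then $|S_0|\le h$ and
\[
\pi_i:=\Pr(i\in S_0)=p_iw_i/D .
\]

We now weaken the dependence among the positions of $S_0$. Represent position $i$ by an
interval of length $\pi_i$, and lay these intervals end to end in order of decreasing $p_i$.
For each $i\in S_0$, choose a uniform point in its interval. These points have Lebesgue
intensity on the union of the intervals. Move each point to the right by an independent
amount, uniform on $[0,D^{-1/4}]$. Discard the draw if a point leaves the union or two points
fall in the same interval. Otherwise let $S$ be the set of positions reached. Then
$|S|=|S_0|$ and $p_S\le p_{S_0}$, so $S$ is rare. Let $q$ be the resulting subprobability
distribution, and put $q_I=\sum_{S\supseteq I}q(S)$.

Given the unshifted points, the shifted points are independent, and each falls in interval
$i$ with probability at most $\pi_iD^{1/4}\le p_iD^{-3/4}$. The probability of discarding is
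therefore at most $D^{-1/4}+h^2D^{-3/4}$, which is $o(1/h)$ by (\ref{orders}). The shifted
points have intensity at most one. Consequently
\[
q_\emptyset\to1,\qquad q_{\{i\}}\le\pi_i,\qquad\sum_i(\pi_i-q_{\{i\}})\to0,\qquad
q_I\le(hD^{-3/4})^{|I|}p_I .
\]
In the orthogonal expansion $\Gamma=\sum_Iq_I\prod_{i\in I}(x_i-p_i)/p_i$, the terms with
$|I|\ge2$ have total squared norm at most
\[
\sum_{|I|\ge2}\frac{q_I^2}{p_I}\le\sum_{s\ge2}\binom hs(hD^{-3/4})^s
=O(h^4D^{-3/2})=o(1/D).
\]
The linear part differs from $D^{-1}\sum_iw_i(x_i-p_i)$ by a function of squared norm at
most
\[
\sum_i(\pi_i-q_{\{i\}})^2/p_i\le D^{-1}\sum_i(\pi_i-q_{\{i\}})=o(1/D).
\]
So $\sqrt D(\Gamma-P\Gamma)$ is within $o(1)$ in $L^2(P)$ of
$D^{-1/2}\sum_iw_i(x_i-p_i)$. The latter has variance tending to one and bounded fourth
moment, which proves (\ref{gamma}).
\end{proof}

The next lemma uses the second-moment method (Ingster and Suslina, 2003). Harris's
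inequality lets us evaluate the moment without losing a constant.

\begin{lemma}\label{prior}
Let $D$ be bounded away from zero. Suppose that a subprobability distribution $q$ satisfies
(\ref{gamma}) and is supported on patterns with $p_S\le\eta$, where $D\eta\to0$. Let
$0<\eps\to0$ with $n\eps^2=O(D)$. Then there is a random nondecreasing function $g$, with
mean $\bar g=Eg$, such that:
\begin{itemize}
\item[(i)] $Pg=0$, $\sup|g|$ is bounded by a deterministic $o(1)$, and
$P|g|/(2\eps)\to1$ in probability;
\item[(ii)] $P\bar g^2\sim\eps^2/D$;
\item[(iii)] uniformly in $M\le n$, the total variation distance between
$E[\{(1+g)P\}^{\otimes M}]$ and $\{(1+\bar g)P\}^{\otimes M}$ tends to zero.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\beta\to0$ so slowly that $\eps/\beta\to0$ and $D\eta/\beta^2\to0$. Let $N_S$ be
independent Poisson variables with means $\beta q(S)/p_S$, and set
\[
F=\sum_SN_Sx_S,\qquad I=\min(F,1),\qquad g=(\eps/\beta)(I-PI).
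\]
Then $EI(x)=\beta\psi\{\Gamma(x)\}$, where $\psi(y)=(1-e^{-\beta y})/\beta$.

(i) The variable $PF$ has mean $\beta P\Gamma\sim\beta$ and variance at most
$\beta\eta=o(\beta^2)$. The nonnegative variable $PF-PI$ has mean at most
$\beta^2P\Gamma^2/2=o(\beta)$. So $PI/\beta\to1$ in probability, while
$P|g|=2(\eps/\beta)PI(1-PI)$.

(ii) For $y\ge0$ and $y_0=P\Gamma\le1$,
\[
|\psi(y)-\psi(y_0)-(y-y_0)|\le|y-y_0|\min\{1,\beta(1+y)\}.
\]
Since $\beta(1+\Gamma)\to0$ in probability, (\ref{gamma}) gives
$\Var\,\psi(\Gamma)\sim1/D$. Now use $P\bar g^2=\eps^2\Var\,\psi(\Gamma)$.

(iii) The function $F-I$ is nondecreasing. For any fixed nondecreasing $s$, Harris's
inequality therefore gives $\Cov(I,s)\le\sum_SN_S\Cov(x_S,s)$, a sum of nonnegative terms.
By the Poisson moment generating function, for $t\ge0$,
\begin{equation}\label{mgf}
E\exp\{t\,\Cov(I,s)\}\le\exp\{e^\kappa t\beta\,\Cov(\Gamma,s)\}
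\quad\text{if}\quad \max_{q(S)>0}t\,\Cov(x_S,s)\le\kappa .
\end{equation}
Let $(I',g')$ be an independent copy of $(I,g)$. Apply (\ref{mgf}) conditionally on $I'$,
with $s=I'$ and $t=M\eps^2/\beta^2$. We may take $\kappa=CD\eta/\beta^2=o(1)$. Then apply
it to $I'$, with $s=\Gamma$ and $t=\{1+o(1)\}M\eps^2/\beta$. Because
$\Cov(x_S,\Gamma)\le(\eta\Var\,\Gamma)^{1/2}$, we may now take
$\kappa=C(D\eta)^{1/2}/\beta=o(1)$. Together these steps give
\[
E\exp\{M\,P(gg')\}\le\exp[\{1+o(1)\}M\eps^2/D].
\]
The squared $L^2(P^{\otimes M})$ distance between the two densities in (iii) is
\[
E\{1+P(gg')\}^M-2E\{1+P(g\bar g)\}^M+(1+P\bar g^2)^M .
\]
By Jensen's inequality it is at most $E\exp\{MP(gg')\}-(1+P\bar g^2)^M$. This is at most
$o(1)$, by (ii) and the boundedness of $M\eps^2/D$.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

Fix $\zeta'>\zeta$, write $\sigma=\sigma_a$, and put
$\eps_j=\zeta'\rho_jD_{ja}/(m_j\sigma)$. Then
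\begin{equation}\label{split}
\sum_j\rho_j\eps_j=\zeta'\sigma,\qquad\sum_jm_j\eps_j^2/D_{ja}=\zeta'^2 .
\end{equation}
Since $a>1$, $D_{ja}\mu^{-a}\to0$. Apply Lemmas~\ref{dual} and \ref{prior} independently in
each strain, with $\eta=\mu^{-a}$ and $\eps=\eps_j$, and set
$\theta_j=\theta_0(1+g_j)$. By Lemma~\ref{prior}(i), the resulting law belongs to
$\cA(\zeta\sigma)$ with probability tending to one. It suffices to bound the average power.

Let $\mathcal O$ consist of all observed data other than the vectors $G_l$. Because
$P_j\theta_j=\theta_0$, its distribution is the same as under $\cN$. Given $\mathcal O$ and
$(g_j)$, the observed $G_l$ are independent, with $P_{V_l}$-densities $1+Z_lg_{V_l}$. By
Lemma~\ref{prior}(iii), the average power differs by $o(1)$ from the power at the single law
$\mathbb P_1$ with $\theta_j=\theta_0(1+\bar g_j)$.

We next construct a null law close to $\mathbb P_1$. For a case of strain $j$ in stratum
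$k$, define the bounded variable
\[
\tilde Z=\frac{b_{kj}(T)}{y_{k0}(T)r(W)}\quad\text{if }Z=0,\qquad
\tilde Z=1-\frac{b_{kj}(T)}{\theta_0y_{k1}(T)r(W)}\quad\text{if }Z=1 .
\]
Let $\mathbb P_0$ give $G$ the conditional $P_V$-density $1+\tilde Z\bar g_V$ given $(W,V)$,
and leave the law of the other variables unchanged. By (\ref{bm}),
$E(\tilde Z\mid k,Z,T,V)$ does not depend on $Z$. Thus (\ref{cox}) holds with
$\theta_j\equiv\theta_0$. Since $\sup|\bar g_j|\to0$, $\mathbb P_0$ belongs to $\cN$ for
large $n$.

The likelihood ratio of the observed data is a product over sequenced cases,
\[
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_l(1+\xi_l),\qquad
\xi_l=\frac{(Z_l-\tilde Z_l)\,\bar g_{V_l}(G_l)}{1+\tilde Z_l\,\bar g_{V_l}(G_l)} .
\]
Under $\mathbb P_0$ and given $\mathcal O$, the $\xi_l$ are independent, centered and
uniformly $o(1)$. By the law of large numbers, in probability,
\[
\frac1n\sum_{l:V_l=j}(Z_l-\tilde Z_l)^2\to\sum_k\int_0^\tau b_{kj}^2\lambda_{0kj}
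\sum_z\frac{\nu_{kzj}}{\theta_0^zy_{kz}}\,dt=\frac{m_j}n .
\]
By Lemma~\ref{prior}(ii) and (\ref{split}), the sum of the conditional variances of the
$\xi_l$ tends to $\zeta'^2$ in probability. The Lindeberg theorem and a Taylor expansion show
that $\log(d\mathbb P_1/d\mathbb P_0)$ converges in distribution to
$N(-\zeta'^2/2,\zeta'^2)$ under $\mathbb P_0$. By the Neyman--Pearson lemma, tests of
asymptotic size at most $\alpha$ have limiting power at most $\Phi(\zeta'-z_\alpha)$ at
$\mathbb P_1$. Let $\zeta'\downarrow\zeta$. \qed

\subsection*{Proofs of Corollary \ref{exact} and Theorem \ref{bounded}}

Theorem~\ref{upper}, used at levels increasing to $\alpha$, gives
$\liminf\Pi_n(\zeta\sigma_a)\ge\Phi(\zeta-z_\alpha)$ for $a<1$. Theorem~\ref{lower} gives
$\limsup\Pi_n(\zeta\sigma_a)\le\Phi(\zeta-z_\alpha)$ for $a>1$. Both hold for all
$\zeta>0$, and $\Pi_n$ is nondecreasing. Under regularity, let $a\to1$ from either side; a
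diagonal argument supplies $a_n$. In general, Theorem~\ref{closed}(a) gives
$\sigma_a\le\tilde\sigma/a$ for $a<1$ and $\sigma_a\ge\{1-o(1)\}\tilde\sigma/(2a)$ for
$a>1$. Letting $a\to1$ completes the proof of the corollary.

For Theorem~\ref{bounded}, take $H=\sum_ix_i$ and $D=\mu$. The variance and fourth-moment
statements in (\ref{orders}) still hold, so Lemma~\ref{mart}(ii) holds with the same proof.
The first display in the proof of Lemma~\ref{poincare} gives $\Var\, g\le\Cov(g,H)$ for
every nondecreasing indicator $g$. Integrating over the level sets of $\theta_1/\theta_0$
yields $\Delta\ge\delta(\theta)$, which proves the claims about size and attained power. For
the converse, take $q(\{i\})=p_i/\mu$. Then $\Gamma=H/\mu$ satisfies (\ref{gamma}), and
Lemma~\ref{prior} applies with $\eta=\pmax$. The rest of the proof of Theorem~\ref{lower} is
unchanged. \qed

\section*{References}
\begingroup\small
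\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}
\noindent\hspace*{-1.5em}%
Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information
in quantitative analysis: general theory and the case of simple order. \emph{Annals of
Mathematical Statistics} 34, 1347--1369.

Adamaszek, M., Czumaj, A. and Sohler, C. (2010). Testing monotone continuous distributions
on high-dimensional real cubes. \emph{Proceedings of SODA}, 56--65.

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models
Based on Counting Processes}. Springer.

Blum, A., Burch, C. and Langford, J. (1998). On learning monotone Boolean functions.
\emph{Proceedings of FOCS}, 408--415.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\emph{Annales de l'Institut Fourier} 20, 335--402.

Friedgut, E. (1999). Sharp thresholds of graph properties, and the $k$-SAT problem. With an
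appendix by J. Bourgain. \emph{Journal of the American Mathematical Society} 12, 1017--1054.

Gilbert, P. B., Self, S. G. and Ashby, M. A. (1998). Statistical methods for assessing
differential vaccine protection against human immunodeficiency virus types.
\emph{Biometrics} 54, 799--814.

Gilbert, P. B., Wu, C. and Jobes, D. V. (2008). Genome scanning tests for comparing amino
acid sequences between groups. \emph{Biometrics} 64, 198--207.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation
process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.

Heng, F., Sun, Y. and Gilbert, P. B. (2022). Estimation and hypothesis testing of
strain-specific vaccine efficacy with missing strain types, with applications to a COVID-19
vaccine trial. arXiv:2201.08946. Published, with L. Li, in \emph{Statistics in Medicine} 44
(2025), e10345.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing
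Under Gaussian Models}. Springer.

Juraska, M. and Gilbert, P. B. (2016). Mark-specific hazard ratio model with missing
multivariate marks. \emph{Lifetime Data Analysis} 22, 606--625.

Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions.
\emph{Proceedings of FOCS}, 68--80.

Keevash, P., Lifshitz, N., Long, E. and Minzer, D. (2024). Hypercontractivity for global
functions and sharp thresholds. \emph{Journal of the American Mathematical Society} 37,
245--279.

Madsen, B. E. and Browning, S. R. (2009). A groupwise association test for rare mutations
using a weighted sum statistic. \emph{PLoS Genetics} 5, e1000384.

Magaret, C. A. et al. (2024). Quantifying how single dose Ad26.COV2.S vaccine efficacy
depends on Spike sequence features. \emph{Nature Communications} 15, 2175.

O'Donnell, R. and Wimmer, K. (2013). KKL, Kruskal--Katona, and monotone nets. \emph{SIAM
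Journal on Computing} 42, 2375--2399.

Peng, J., Juraska, M., Shaw, P. A. and Gilbert, P. B. (2025). Vaccine sieve analysis of deep
sequencing data using competing risks Cox regression with failure type subject to
misclassification. arXiv:2512.09262.

Rossignol, R. (2006). Threshold for monotone symmetric properties through a logarithmic
Sobolev inequality. \emph{Annals of Probability} 34, 1707--1725.

Rubinfeld, R. and Servedio, R. A. (2009). Testing monotone high-dimensional distributions.
\emph{Random Structures and Algorithms} 34, 24--44.

Sun, Y. and Gilbert, P. B. (2012). Estimation of stratified mark-specific proportional
hazards models with missing marks. \emph{Scandinavian Journal of Statistics} 39, 34--52.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to
maximum likelihood estimation for counting processes. \emph{Annals of Statistics} 23,
1779--1801.

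Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing
over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Annals of
Statistics} 47, 994--1024.
\par\endgroup

\end{document}
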